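\documentclass[conference,compsoc]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Lap}{\mathrm{Lap}}

\begin{document}
\title{Beyond Composition with LedgerMix: The Exact Cost of $(\epsilon,\delta)$-Differential Privacy for High-Dimensional Product Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Releasing $d$ statistics under $(\epsilon,\delta)$-differential privacy by composition takes on the order of $\sqrt{d\log(1/\delta)}/\epsilon$ records. We determine how much of this cost is necessary, over all algorithms and with the exact constant, for learning tasks that consist of many statistically independent coordinates. For every such task, and every $\delta$ between $\exp(-n^{1/1000})$ and $o(1/n)$, the critical number of records is
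\[
n=(1+o(1))\sqrt{d\,\mathcal I}\,/\,\mu_\epsilon .
\]
Here $\mathcal I$ is the least Fisher information of an accurate answer to one coordinate, and $\mu_\epsilon=2\sinh(\epsilon)\,\varphi(\Phi^{-1}(1/(1+e^\epsilon)))$. The threshold does not depend on $\delta$. In contrast, every mechanism that handles the coordinates independently pays the factor $\sqrt{\log(1/\delta)}$, whatever noise it uses.

The threshold is attained by a polynomial-time mechanism, \emph{LedgerMix}, which is private on all datasets. It reweights each record according to what the outputs have already leaked about it, so that the accumulated privacy loss stays bounded instead of becoming Gaussian. A tracing attack gives the matching lower bound.
\end{abstract}

\section{Introduction}
\noindent Most differentially private (DP) algorithms \cite{DMNS} for high-dimensional problems follow one recipe. They randomize many simple statistics separately and add up the privacy losses with a composition theorem \cite{DRV,KOV}. DP-SGD \cite{Abadi} is the best-known case. The sum of many small losses is nearly Gaussian \cite{DRS}, so it has unbounded tails. Making the tail beyond $\epsilon$ as small as $\delta$ inflates the noise by about $\sqrt{2\log(1/\delta)}$.

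Xiao, Wan and Devadas \cite{XWD} asked whether better randomization can shrink this accumulated loss while keeping a worst-case guarantee. Their ModelMix method does so by mixing earlier iterates, which amounts to adding uniform noise to Gaussian noise. They also asked how much is lost by charging for intermediate results that are never published. Behind their work lie two general questions.
\begin{itemize}
\item \emph{What is the best privacy that any randomization can give at a prescribed accuracy?}
\item \emph{Does composition of well-chosen noise reach it?}
\end{itemize}
Fingerprinting bounds \cite{BUV,SU} answer these questions up to constants for worst-case datasets. For data with independent coordinates and $n\ll d$, the standard upper and lower bounds differ by $\sqrt{\log(1/\delta)}$, even for estimating the mean.

\subsection{Our Strategy and Results}
\noindent We answer both questions for \emph{product tasks}. Each record has $d$ independent entries, the algorithm makes a decision for each coordinate, and the loss is averaged over coordinates. The problem within a coordinate is arbitrary. It may be estimation, classification or a whole non-convex training problem.

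Composition fixes a record's influence in advance. We let the influence depend on the record's \emph{realized} privacy loss, which the curator can compute. A record whose loss approaches $\pm\epsilon$ fades out, and the other records take over its weight. Our contributions are as follows.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We turn this idea into a mechanism that is $(\epsilon,\exp(-n^{1/1000}))$-DP on all datasets (Theorem~\ref{thm:privacy}). It is accurate on product distributions with $n=O(\sqrt d)$ records (Theorem~\ref{thm:utility}).
\item We prove that its sample size is optimal among all algorithms, including the constant, for every product task and every $\epsilon$ (Theorem~\ref{thm:main}). For the mean of a product distribution on $\{0,1\}^d$ and small root-mean-square error $\beta$, the threshold is asymptotic to $\sqrt d/(2\beta\mu_\epsilon)$ (Corollary~\ref{cor:mean}).
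\item We show that every mechanism that handles coordinates independently needs $\Omega(\sqrt{d\log(1/\delta)})$ records (Theorem~\ref{thm:column}). No choice of noise distribution comes within a constant factor of the optimum.
\end{enumerate}
These results are asymptotic, and the accuracy guarantee uses independence between coordinates. We do not obtain the same gain for the adaptively chosen gradients of a general neural network.

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:alg} presents the mechanism and its utility. Section~\ref{sec:priv} treats privacy and optimality, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\subsection{Related Works}
\noindent\textbf{Composition and Noise Design}: The optimal composition theorem \cite{KOV} is tight when only the privacy parameters of the components are known. Fisher information governs the best additive noise under many compositions \cite{Schr} and in high dimension \cite{DSZ}. The limiting privacy loss in those works is Gaussian. We optimize over all mechanisms, and the optimal loss turns out to be two-valued.

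\noindent\textbf{Lower Bounds and the Role of $\delta$}: Our converse builds on fingerprinting and tracing \cite{BUV,DSSUV,Voit}, and most directly on the score attack \cite{CWZ}. We add an optimal choice of score for an arbitrary task and a sharp use of the DP inequality. Steinke and Ullman \cite{SU} show that $\sqrt{\log(1/\delta)}$ is necessary for accuracy on all datasets. Their proof duplicates records, so it does not apply to product distributions. For Gaussian means, this factor is known to be avoidable when $n\gtrsim d$ \cite{HKMN}. Our regime is $n\asymp\sqrt d$, where pure DP cannot be accurate.

\noindent\textbf{Ingredients of the Mechanism}: Individual filters \cite{FZ} retire a record when its accumulated R\'enyi budget is spent, which still leaves Gaussian tails. Realized losses are used in ex-post privacy \cite{Ligett}. Our weights are a F\"ollmer drift \cite{Follmer}, and their target is a two-level tilt of the kind used by PrivUnit in the local model \cite{Bhow,AFT}. Our screening step follows propose-test-release \cite{DL} and, like FriendlyCore \cite{Friendly}, filters by a pairwise predicate.

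\section{Preliminaries}\label{sec:pre}
\noindent\textbf{Differential Privacy}: A dataset is a multiset of records. As in \cite{XWD}, two datasets are neighbors if one is obtained from the other by adding a record. Two laws are $(\epsilon,\delta)$-close if each gives every event at most $e^\epsilon$ times its probability under the other, plus $\delta$. A mechanism is $(\epsilon,\delta)$-DP if its output laws on all pairs of neighbors are $(\epsilon,\delta)$-close. The nominal size $n$ is public, but privacy is required for datasets of every size.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $N$ denote a standard normal variable. Put
\begin{equation}\label{eq:mu}
z_\epsilon=\Phi^{-1}\Big(\frac{e^\epsilon}{1+e^\epsilon}\Big),\qquad
\mu_\epsilon=2\sinh(\epsilon)\,\varphi(z_\epsilon).
\end{equation}
Let $h_\epsilon$ equal $e^\epsilon$ above $z_\epsilon$ and $e^{-\epsilon}$ below it. Then $\E h_\epsilon(N)=1$ and $\E[Nh_\epsilon(N)]=\mu_\epsilon$.

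\noindent\textbf{Product Tasks}: Let $\mathcal X$ be a finite alphabet, $\mathcal P\subset\mathbb R^{\mathcal X}$ the simplex of distributions on it, and $e_x$ the point mass at $x$. Gradients and divergences are taken within the affine hull of $\mathcal P$. A task consists of a decision set $\mathcal Y$, a loss $\ell:\mathcal P\times\mathcal Y\to[0,1]$ and a prior $\nu$ on $\mathcal P$.

\begin{assumption}\label{as:task}
The loss $\ell(p,y)$ is Lipschitz in $p$, uniformly in $y$. The prior has a continuous positive density, also written $\nu$, on a compact convex set $\Omega\subseteq\mathcal P$ with nonempty interior.
\end{assumption}

In the $d$-fold task, $P_1,\dots,P_d$ are drawn independently from $\nu$. Record $i\le n$ is $x_i=(x_{i1},\dots,x_{id})$, with independent entries $x_{ij}\sim P_j$. We call $(x_{ij})_i$ column $j$. The mechanism outputs $y_1,\dots,y_d$. It \emph{achieves loss $\alpha$} if $\frac1d\sum_j\ell(P_j,y_j)\le\alpha$ with probability tending to one as $d\to\infty$. The nontrivial range is
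\[
\alpha_{\min}:=\E\inf_y\ell(P,y)<\alpha<\inf_y\E\,\ell(P,y)=:\alpha_{\max}.
\]

\noindent\textbf{Channels and Fisher Cost}: A \emph{channel} $\pi$ assigns to each $p\in\mathcal P$ probabilities $\pi_y(p)$ on a fixed finite set of decisions, with each $\pi_y$ smooth and positive on $\mathcal P$. Define
\begin{align*}
g_y(p)&=\nabla\log\pi_y(p),\\
\F(p)&=\textstyle\sum_y\pi_y(p)\,g_y(p)g_y(p)^{\top},\\
s(p,y,x)&=\langle g_y(p),e_x-p\rangle,\\
\Psi(p;x,x')&=\langle e_x-p,\F(p)(e_{x'}-p)\rangle,\\
\iota_\pi(p)&=\textstyle\sum_xp(x)\Psi(p;x,x),\\
R_\pi(p)&=\textstyle\sum_y\pi_y(p)\ell(p,y).
\end{align*}
For $y\sim\pi(p)$, the score $s(p,y,x)$ has mean zero and variance $\Psi(p;x,x)$.

\begin{definition}[Fisher Cost]
$\mathcal I(\alpha)$ is the infimum of $\E_\nu\iota_\pi(P)$ over channels with $\E_\nu R_\pi(P)\le\alpha$.
\end{definition}

This is a problem about one coordinate, and it involves none of $n$, $d$, $\epsilon$ and $\delta$. Smoothing a near-optimal decision rule shows that $\mathcal I$ is finite for $\alpha>\alpha_{\min}$. Fisher information is convex in $\pi$, so $\mathcal I$ is convex and hence continuous there.

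A channel is \emph{nondegenerate} if every $\F(p)$ is positive definite on the vectors with zero sum. We can arrange this by appending to the output an independent symbol with law $\eta p+(1-\eta)\mathrm{Unif}(\mathcal X)$, which the loss ignores. This raises $\iota_\pi$ by $O(\eta^2)$.

\section{LedgerMix}\label{sec:alg}
\subsection{Intuition}
\noindent The usual mechanism draws $y_j\sim\pi(q_j)$, where $q_j$ is the empirical distribution of column $j$. The evidence that record $i$ is present is its total score $\sum_js(q_j,y_j,x_{ij})$. After scaling, this is a Brownian motion $Z$ run for unit time. The record's presence adds the drift $\mu=\sqrt{d\,\E\iota_\pi}/n$. The privacy loss is therefore $\mu Z_1-\mu^2/2$, which is unbounded.

Now give the record a weight proportional to $\partial_z\log H(t,Z_t)$, where $H>0$ solves the backward heat equation and $H(0,0)=1$. By It\^o's formula the privacy loss becomes $\log H(1,Z_1)$, and we may choose $H$ between $e^{-\epsilon}$ and $e^\epsilon$. The weights are martingales, so their average stays constant. A weighted empirical distribution is still close to $P_j$, so accuracy is unaffected. The only constraint is $\E[N H(1,N)]=\mu$, which can be met whenever $\mu<\mu_\epsilon$.

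The difficulty is that the weights are private. Removing one record changes the scores of all the others, and hence their weights. We show that this indirect effect vanishes when the records are nearly orthogonal. We then enforce near-orthogonality on arbitrary inputs without increasing the distance between neighbors.

\subsection{Algorithm and Observations}
\noindent From now on $d\to\infty$ and $n/\sqrt d\to c\in(0,\infty)$. Fix a nondegenerate channel $\pi$ and constants $0<I_0<I_1$ with $\sqrt{I_1}<c\mu_\epsilon$. Choose $\epsilon'<\epsilon$ with $\sqrt{I_1}<c\mu_{\epsilon'}$, and put
\[
K=\lceil n^{0.1}\rceil,\qquad B=\lfloor d/K\rfloor,\qquad\tau=n^{-0.8}.
\]
Choose disjoint blocks $\mathcal B_0,\dots,\mathcal B_{K-1}$ of $B$ columns each, publicly and uniformly at random. Leftover columns receive a fixed decision. So do all columns if the mechanism stops or is left with no records.

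Given centers $q=(q_j)$, the Gram matrix of block $k$ is
\[
G^k_{ii'}=\frac1B\sum_{j\in\mathcal B_k}\Psi(q_j;x_{ij},x_{i'j}).
\]
We write $G^k_S$ for its restriction to a set $S$ of records and $\|G^k_S\|$ for the operator norm. Given $\hat I\in[I_0,I_1]$, set $\mu=(KB\hat I)^{1/2}/n$ and $\rho=\mu/\mu_{\epsilon'}$. For large $n$, $\rho$ is bounded away from $0$ and $1$. For $t\in[0,1]$ let
\begin{equation}\label{eq:H}
H(t,z)=e^{-\epsilon'}+2\sinh(\epsilon')\,\Phi\Big(\frac{\rho z-z_{\epsilon'}}{\sqrt{1-\rho^2t}}\Big),
\end{equation}
and let $\omega=\partial_z\log H$. Direct calculation gives
\begin{equation}\label{eq:heat}
H_t+\tfrac12H_{zz}=0,\quad H(0,0)=1,\quad\omega(0,0)=\mu.
\end{equation}
Moreover $|\log H|\le\epsilon'$ and $\omega>0$, and each derivative of $\log H$ is bounded uniformly in $n$.

LedgerMix runs Algorithm~\ref{alg:screen} and then Algorithm~\ref{alg:mix}. Only the decisions $y_j$ are output. $\Lap(b)$ denotes fresh Laplace noise of scale $b$.

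\begin{algorithm}[t]
\caption{Screening}\label{alg:screen}
\begin{algorithmic}[1]
\STATE Stop if $\big||\D|-n+\Lap(n^{0.1})\big|>n^{0.2}$.
\STATE Let $q_j$ be the empirical distribution of column $j$. Let $\hat I$ be $\frac1d\sum_j\iota_\pi(q_j)+\Lap(n^{-0.9})$, clipped to $[I_0,I_1]$.
\STATE For each $j$ and each unordered pair $x,x'\in\mathcal X$ (possibly equal), add Gaussian noise of standard deviation $n^{0.1}$ to $\Psi(q_j;x,x')$. Compute $\hat G^k$ like $G^k$ from these noisy tables.
\STATE Discard record $i$ if $|\hat G^k_{ii}-\hat I|>\tau$ for some $k$. Join two remaining records if $|\hat G^k_{ii'}|>\tau$ for some $k$. Let $S$ be the records left unmatched by the greedy matching.
\STATE Stop if $\big||S|-n+\Lap(n^{0.1})\big|>n^{0.2}$.
\STATE Stop if $\max_k\|G^k_S\|^{1/2}+\Lap(n^{-0.1})>2\sqrt{I_1}+1$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Ledger-Weighted Release}\label{alg:mix}
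\begin{algorithmic}[1]
\STATE \textbf{Input:} $S$ and $\hat I$. Set $Z_i^0=0$ for $i\in S$.
\FOR{$k=0,\dots,K-1$}
\STATE $w_i=\omega(k/K,Z^k_i)$, \ $W=\sum_iw_i$, \ $u_i=w_i/W$.
\STATE For $j\in\mathcal B_k$, set $p_j=\sum_iu_ie_{x_{ij}}$ and release $y_j\sim\pi(p_j)$, independently.
\STATE $\xi_i^k=\frac1{n\mu}\sum_{j\in\mathcal B_k}s(p_j,y_j,x_{ij})$.
\STATE $Z_i^{k+1}=Z_i^k+\xi_i^k+w_i/K$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The greedy matching scans pairs of records in a data-independent order and takes each edge whose endpoints are both free. We use the lexicographic order, with equal records told apart by a copy number. The following standard property is what preserves the exact constant.

\begin{lemma}\label{lem:match}
Adding one vertex and its edges to a graph changes the set of vertices left unmatched by the greedy matching in exactly one element.
\end{lemma}
\begin{proof}
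Let $v$ be the new vertex. Take a component of the symmetric difference of the two matchings, and let $e$ be its earliest edge. If $e$ belongs to both graphs, the matching that omits it contains an earlier adjacent edge. That edge lies in the same component, a contradiction. So $e$ meets $v$, and the symmetric difference is empty or a single path starting at $v$. In the first case the unmatched set gains $v$. In the second, $v$ is matched and only the other end of the path changes status.
\end{proof}

A set $S$ is \emph{spread}, with respect to centers $q$ and a value $\hat I$, if $\big||S|-n\big|\le2n^{0.2}$ and, for all $k$ and all $i,i'\in S$,
\begin{equation}\label{eq:spread}
|G^k_{ii'}-\hat I\,\mathbf 1_{i=i'}|\le2\tau,\qquad\|G^k_S\|^{1/2}\le2\sqrt{I_1}+2.
\end{equation}
We call a quantity \emph{negligible} if it is $\exp(-\Omega(n^{1/600}))$. The next lemma is the core of the analysis. It makes no distributional assumption.

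\begin{lemma}\label{lem:core}
Uniformly over spread sets $S$, the following hold for large $n$.
\begin{enumerate}[label=(\roman*)]
\item The outputs of Algorithm~\ref{alg:mix} on $S$, and on $S$ with any one record removed, are $(\epsilon'+n^{-0.03},\delta)$-close for a negligible $\delta$.
\item In the run on $S$, $\frac1{KB}\sum_j\|p_j-q_j\|^2=O(1/n)$, except with negligible probability.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:core}.
\end{proof}

\subsection{Utility Guarantee}
\noindent On product distributions, LedgerMix is asymptotically as accurate as applying $\pi$ to the true distributions. No prior is needed.

\begin{thm}[Utility of LedgerMix]\label{thm:utility}
Let $P_1,\dots,P_d$ be arbitrary distributions with $\frac1d\sum_j\iota_\pi(P_j)\in[I_0,I_1]$. Given $n$ records from $P_1\times\dots\times P_d$, LedgerMix satisfies
\[
\frac1d\sum_j\ell(P_j,y_j)-\frac1d\sum_jR_\pi(P_j)\longrightarrow0
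\]
in probability, uniformly in $P_1,\dots,P_d$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:utility}.
\end{proof}

\section{Privacy Guarantees and Optimality}\label{sec:priv}
\subsection{Worst-Case Privacy and the Exact Threshold}
\begin{thm}[Privacy of LedgerMix]\label{thm:privacy}
For large $d$, LedgerMix is $(\epsilon,\exp(-n^{1/1000}))$-DP.
\end{thm}
\begin{proof}
See Appendix~\ref{app:privacy}.
\end{proof}

\begin{thm}[Exact Threshold]\label{thm:main}
Fix a task satisfying Assumption~\ref{as:task}, a loss $\alpha\in(\alpha_{\min},\alpha_{\max})$ and $\epsilon>0$. Let $n/\sqrt d\to c\in(0,\infty)$, and put
\[
c^*=\sqrt{\mathcal I(\alpha)}\,/\,\mu_\epsilon .
\]
\begin{enumerate}[label=(\alph*)]
\item If $c>c^*$, an $(\epsilon,\exp(-n^{1/1000}))$-DP mechanism achieves loss $\alpha$ with polynomially many arithmetic operations.
\item If $c<c^*$ and $\delta=o(1/n)$, no $(\epsilon,\delta)$-DP mechanism achieves loss $\alpha$.
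\end{enumerate}
\end{thm}
\begin{proof}
For (a), continuity of $\mathcal I$ gives a nondegenerate channel with $\E R_\pi<\alpha$ and $0<\E\iota_\pi<c^2\mu_\epsilon^2$. Choose $I_0<\E\iota_\pi<I_1<c^2\mu_\epsilon^2$. Apply Theorems~\ref{thm:utility} and~\ref{thm:privacy} and the law of large numbers. For (b), see Appendix~\ref{app:converse}.
\end{proof}

The scale $1/n$ in (b) cannot be raised. If $\delta n\to\infty$, publishing each record with probability $\delta$ is $(0,\delta)$-DP and achieves every loss above $\alpha_{\min}$.

\subsection{Separation from Composition}
\noindent Call a mechanism \emph{columnwise} if each $y_j$ is computed from column $j$ with independent randomness. The rule may depend on $j$, $n$ and $d$. This covers independent additive noise of any law, such as the uniform-plus-Gaussian noise analyzed in \cite{XWD}.

\begin{thm}[Cost of Columnwise Mechanisms]\label{thm:column}
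Fix a task, $\alpha<\alpha_{\max}$ and $\epsilon>0$. Let $n=n(d)$ be arbitrary and let $\delta\to0$. Every columnwise $(\epsilon,\delta)$-DP mechanism that achieves loss $\alpha$ has
\[
n=\Omega\big(\min\{\sqrt{d\log(1/\delta)},\,d\}\big).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:column}.
\end{proof}

The gap to Theorem~\ref{thm:main} is unbounded for every admissible $\delta$. It is polynomial in $n$ for the smallest one.

\subsection{Examples}
\begin{cor}[Mean Estimation]\label{cor:mean}
Consider estimating the mean of an arbitrary product distribution on $\{0,1\}^d$ to root-mean-square error $\beta$, with probability tending to one. Let $n/\sqrt d\to c$ and $\exp(-n^{1/1000})\le\delta=o(1/n)$. Under $(\epsilon,\delta)$-DP this is possible if $2\beta\mu_\epsilon c>1$. For each $\eta>0$ and all sufficiently small $\beta$, it is impossible if $2\beta\mu_\epsilon c<1-\eta$.
\end{cor}
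\begin{proof}
Identify $p$ with its mean. Take $\beta'<\beta$ close to $\beta$, and let $\pi$ output $p+\beta'N$, clipped to $[0,1]$ and rounded to a fine grid. Then $\sup_pR_\pi(p)<\beta^2$ for the squared loss, and $\iota_\pi(p)\le p(1-p)/\beta'^2\le1/(4\beta'^2)$. Make $\pi$ nondegenerate. Append a small fraction of columns of fresh fair coins, so that the average of $\iota_\pi$ is bounded below. This preserves privacy, because the coins of shared records can be coupled. Theorems~\ref{thm:utility} and~\ref{thm:privacy} give the first claim.

For the second, let $\nu$ be uniform on $[\frac12-b,\frac12+b]$. Take a smooth $\psi$ with values in $[0,1]$ that vanishes at the endpoints and has $\E\psi\ge1-b$. For a channel with mean squared error at most $\beta^2$, integration by parts gives
\[
\E[\psi(p)(y-p)\,\partial_p\log\pi_y(p)]=\E\psi-\E[\psi'(p)(y-p)].
\]
By Cauchy--Schwarz, for small $\beta$,
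\[
\mathcal I(\beta^2)\ge(\tfrac14-b^2)(1-b-\beta\|\psi'\|_\infty)^2/\beta^2 .
\]
Take $b$ and then $\beta$ small, and apply Theorem~\ref{thm:main}(b).
\end{proof}

\begin{example}[Non-Convex Training]\label{ex:nonconvex}
Let $f_0(\cdot,x)$ be any differentiable $1$-Lipschitz loss for a fixed small model. Consider $d$ such models side by side, with $f(w,x)=\frac1d\sum_jf_0(\sqrt d\,w_j,x_j)$ and population loss $F$. Then $f$ is $1$-Lipschitz. With $y_j=\sqrt d\,w_j$, the quantity $\|\nabla F(w)\|^2$ is the average loss for
\[
\ell(p,y)=\big\|\textstyle\sum_xp(x)\nabla f_0(y,x)\big\|^2 .
\]
Theorem~\ref{thm:main} gives the exact number of records needed to reach $\|\nabla F(w)\|^2\le\alpha$, over all private training algorithms. Only the Fisher information of the final model enters. The hidden iterations that compute it carry no charge.
\end{example}

\begin{table}[t]
\centering
\begin{tabular}{c|cccc}
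\hline
$\epsilon$ & 1 & 2 & 4 & 8\\\hline
Gaussian loss, $\delta=10^{-5}$ & 0.27 & 0.50 & 0.92 & 1.67\\
Optimal, $\mu_\epsilon$ & 0.78 & 1.44 & 2.41 & 3.66\\\hline
\end{tabular}
\caption{Largest admissible value of $\sqrt{d\,\mathcal I}/n$. The first row uses the exact Gaussian calibration \cite{BW}. The second row is a limit as $d\to\infty$, not a finite-sample guarantee.}
\label{tab:mu}
\end{table}

\subsection{More Insights on the Threshold}
\noindent The threshold splits into two factors. The task enters only through $\mathcal I(\alpha)$, and a better noise distribution can at most bring the channel closer to this infimum. The privacy requirement enters only through $\mu_\epsilon$. This is the largest shift in the mean of a standard normal variable that a likelihood ratio in $[e^{-\epsilon},e^\epsilon]$ can produce. It behaves like $\sqrt{2/\pi}\,\epsilon$ for small $\epsilon$ and like $\sqrt{2\epsilon}$ for large $\epsilon$. Table~\ref{tab:mu} compares it with a Gaussian loss.

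Accuracy forces the tracing score of a member to be shifted on average. It does not force the score to have a Gaussian tail, and that tail is the source of the factor $\sqrt{\log(1/\delta)}$.

\section{Conclusion and Prospects}\label{sec:end}
\noindent We have determined the exact cost of $(\epsilon,\delta)$-DP for high-dimensional product tasks and shown that composition does not attain it. Two problems remain. Our error terms decay slowly, so practical use needs a finite-sample analysis. Also, Algorithm~\ref{alg:screen} reads all columns in advance. A stable online replacement for it would be the main step toward applying ledger weights to the adaptive gradients of DP-SGD, and to the general non-convex problems studied in \cite{Arora,LUW}.

\appendices

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}
\noindent Constants $C$ depend only on $\pi,I_0,I_1,\epsilon'$ and $c$. Note that $B\asymp n^2/K$ and $\mu\asymp1$.

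Write $X\prec a$ if $|X|\le Cn^{0.005}a$ except with negligible probability, and write $O_\prec(a)$ for such a variable. Markov's inequality with $r\asymp n^{1/600}$ shows that $X\prec a$ whenever $\|X\|_{L^r}\le(Cr)^3a$ for all $r\ge2$. Polynomially many such bounds hold simultaneously. For martingale differences $D_j$ and $r\ge2$, the inequalities of Burkholder \cite{Burk} and Doob give
\begin{equation}\label{eq:burk}
\Big\|\max_m\Big|\sum_{j\le m}D_j\Big|\Big\|_{L^r}\le Cr\,\Big\|\Big(\sum_jD_j^2\Big)^{1/2}\Big\|_{L^r}.
\end{equation}
In particular, if $\sum_jD_j^2\le Ca^2$ always, then all partial sums are $\prec a$.

\medskip\noindent\textbf{Setup.} Call the removed record $0$. Draw the outputs from the run on $S$. Tildes denote the quantities that the run on $S\setminus\{0\}$ would compute from the same outputs. With $W^k=\sum_i\omega(k/K,Z_i^k)$, let
\[
\theta_k=\big\|(Z_i^k-\tilde Z_i^k)_{i\ne0}\big\|_2,\qquad\gamma_k=\Big|\frac{W^k}{n\mu}-1\Big|.
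\]
Let $k^*$ be the first $k$ with $\theta_k>n^{-0.25}$ or $\gamma_k>n^{-0.04}$, or $K$ if there is none. All estimates within a block concern blocks $k<k^*$, and all martingales are stopped at $k^*$.

Put $v_{ij}=e_{x_{ij}}-q_j$. For a sequence $a=(a_j)$, write $|a|_k^2=\frac1B\sum_{j\in\mathcal B_k}\|a_j\|^2$. Nondegeneracy and the operator norm bound in \eqref{eq:spread} give the first inequality below, for all $\zeta\in\mathbb R^S$. The second is its dual.
\begin{align}
\Big|\sum_i\zeta_iv_{i\cdot}\Big|_k&\le C\|\zeta\|_2,\label{eq:primal}\\
\Big\|\Big(\frac1B\sum_{j\in\mathcal B_k}\langle a_j,v_{ij}\rangle\Big)_i\Big\|_2&\le C|a|_k.\label{eq:dual}
\end{align}
Since $\omega$ is bounded and Lipschitz, $|W-\tilde W|\le C(1+\sqrt n\,\theta_k)$. Hence $W,\tilde W\asymp n$ and $u_i,\tilde u_i\le C/n$. For $i\ne0$,
\[
u_i-\tilde u_i=\frac{w_i-\tilde w_i}{W}+\frac{\tilde w_i(\tilde W-W)}{W\tilde W},
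\]
and this vector has norm at most $C(\theta_k+n^{-1/2})/n$. Define
\begin{align*}
m_j&=\|p_j-q_j\|+\|\tilde p_j-q_j\|,\\
b_j&=p_j-\tilde p_j=u_0v_{0j}+r_j,
\end{align*}
where $r_j=\sum_{i\ne0}(u_i-\tilde u_i)v_{ij}$. By \eqref{eq:primal},
\begin{equation}\label{eq:sizes}
|m|_k\le\frac C{\sqrt n},\quad|r|_k\le\frac{C(\theta_k+n^{-1/2})}{n},\quad|b|_k\le\frac Cn .
\end{equation}
Also $\|b_j\|\le m_j\le C$.

\medskip\noindent\textbf{Step 1: the other ledgers barely move.} For $i\ne0$, the increment of $Z_i-\tilde Z_i$ in block $k$ is
\[
\frac{w_i-\tilde w_i}K+\frac1{n\mu}\sum_{j\in\mathcal B_k}\big[s(p_j,y_j,x_{ij})-s(\tilde p_j,y_j,x_{ij})\big].
\]
The first term has $\ell_2$ norm at most $C\theta_k/K$. Since $\sum_y\pi_yg_y=0$ at every point, the bracket has conditional mean $-\langle a_j,e_{x_{ij}}-\tilde p_j\rangle$, where
\begin{align*}
a_j&=\textstyle\sum_y\big(\pi_y(p_j)-\pi_y(\tilde p_j)\big)g_y(\tilde p_j)\\
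&=\F(q_j)b_j+O(\|b_j\|m_j)\\
&=u_0\F(q_j)v_{0j}+O(\|r_j\|+m_j/n).
\end{align*}
Let $V_i=\frac1{n\mu}\sum_{j\in\mathcal B_k}\langle a_j,v_{ij}\rangle$ for $i\ne0$. The leading term of $a_j$ contributes $u_0BG^k_{0i}/(n\mu)=O(\tau/K)$ to each $V_i$. We bound the remainder by \eqref{eq:dual} and \eqref{eq:sizes}. As $\sqrt n\,\tau=n^{-0.3}$,
\[
\|V\|_2\le C(\theta_k+n^{-0.3})/K.
\]
Now $e_{x_{ij}}-\tilde p_j=v_{ij}-\sum_l\tilde u_lv_{lj}$. So the conditional means contribute the vector $(\langle\tilde u,V\rangle-V_i)_i$. Its norm is at most $C\|V\|_2$, because $\|\tilde u\|_2\le C/\sqrt n$.

Each bracket is at most $C\|b_j\|$ in absolute value. By \eqref{eq:burk}, the centered part of the increment is $\prec\sqrt B/n^2$ for each $i$. Its $\ell_2$ norm is therefore $\prec(nK)^{-1/2}$. Altogether,
\[
\theta_{k+1}\le\Big(1+\frac CK\Big)\theta_k+\frac{Cn^{-0.3}}K+O_\prec\big((nK)^{-1/2}\big).
\]
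Since $\theta_0=0$ and $\sqrt{K/n}=O(n^{-0.45})$, iteration gives
\begin{equation}\label{eq:theta}
\theta_k\prec n^{-0.3}\qquad(k\le k^*).
\end{equation}

\medskip\noindent\textbf{Step 2: a discrete It\^o formula.} Given the earlier blocks, $\xi_i^k$ has mean zero. Its variance is
\[
\frac1{n^2\mu^2}\sum_{j\in\mathcal B_k}\Psi(p_j;x_{ij},x_{ij})=\frac{1+O(n^{-1/2})}K,
\]
by \eqref{eq:spread}, \eqref{eq:sizes} and $n^2\mu^2=KB\hat I$. By \eqref{eq:burk}, its $L^r$ norm is at most $CrK^{-1/2}$.

Let $f(t,z)$ have bounded derivatives up to order three, and put $\mathcal Lf=f_t+\omega f_z+\frac12f_{zz}$. By Taylor's theorem, the increment of $f(k/K,Z^k_i)$ is
\[
f_z\xi+\frac{\mathcal Lf}K+\frac{f_{zz}}2\Big(\xi^2-\frac1K\Big)+O\Big(|\xi|^3+\frac{|\xi|}K+\frac1{K^2}\Big),
\]
where $\xi=\xi_i^k$ and derivatives are taken at the start of the block. Summed over blocks, the last two terms have $L^r$ norm at most $(Cr)^3K^{-1/2}$. For the $f_{zz}$ term this follows from \eqref{eq:burk} after centering. For the remainder it follows from the triangle inequality. Hence, for $k\le k^*$,
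\begin{equation}\label{eq:ito}
\begin{aligned}
f(k/K,Z_i^k)={}&f(0,0)+\sum_{l<k}\Big(f_z\,\xi_i^l+\frac{\mathcal Lf}K\Big)\\
&+O_\prec(n^{-0.05}).
\end{aligned}
\end{equation}
By \eqref{eq:heat}, $\mathcal L\omega=0$ and $\mathcal L\log H=\omega^2/2$.

\medskip\noindent\textbf{Step 3: the total weight is stable.} Apply \eqref{eq:ito} to $\omega$ and sum over $i$:
\[
W^k=|S|\mu+\sum_{l<k}\sum_i\zeta_i^l\xi_i^l+O_\prec(n^{0.95}),
\]
where $\zeta_i^l=\omega_z(l/K,Z_i^l)$. Column $j\in\mathcal B_l$ contributes to the double sum the martingale difference
\[
\frac1{n\mu}\Big\langle g_{y_j}(p_j),\sum_i\Big(\zeta^l_i-u_i\sum_{i'}\zeta^l_{i'}\Big)v_{ij}\Big\rangle .
\]
The coefficient vector has norm $O(\sqrt n)$. By \eqref{eq:primal}, the squares of these differences sum to $O(n)$. The double sum is thus $\prec\sqrt n$, and $\gamma_k\prec n^{-0.05}$ for $k\le k^*$.

This bound and \eqref{eq:theta} lie strictly below the stopping thresholds. So $k^*=K$ except with negligible probability, and \eqref{eq:sizes} proves (ii).

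\medskip\noindent\textbf{Step 4: the privacy loss.} The loss of column $j$ is $\lambda_j=\log\pi_{y_j}(p_j)-\log\pi_{y_j}(\tilde p_j)$. Write
\[
\lambda_j=\frac{w_0}{n\mu}\,s(p_j,y_j,x_{0j})+\eta_j .
\]
We have $\lambda_j=\langle g_{y_j}(p_j),b_j\rangle+O(\|b_j\|^2)$ and $u_0=\frac{w_0}{n\mu}(1+O(\gamma_k))$. Therefore
\[
|\eta_j|\le C\big(\|r_j\|+m_j/n+\gamma_k/n\big).
\]
The squares of these bounds sum to $O(n^{-0.08})$. So the centered partial sums of the $\eta_j$ are $\prec n^{-0.04}$.

The conditional mean of $\eta_j$ is the Kullback--Leibler divergence of $\pi(p_j)$ from $\pi(\tilde p_j)$. This equals $\frac12\langle b_j,\F(q_j)b_j\rangle+O(\|b_j\|^2m_j)$, which is
\[
\tfrac12u_0^2\Psi(q_j;x_{0j},x_{0j})+O\Big(\frac{\|r_j\|}n+\|r_j\|^2+\frac{m_j}{n^2}\Big).
\]
By \eqref{eq:spread} and \eqref{eq:sizes}, its sum over a block is $(w_0^2/2+O(n^{-0.04}))/K$. The loss after $k\le k^*$ blocks is thus
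\[
\sum_{l<k}\Big(w_0^l\,\xi_0^l+\frac{(w_0^l)^2}{2K}\Big)+O_\prec(n^{-0.04}),
\]
where $w_0^l$ is the weight of record $0$ in block $l$. By \eqref{eq:ito} with $f=\log H$, this equals
\[
\log H(k/K,Z_0^k)+O_\prec(n^{-0.04}).
\]
Within a block, the squares and the conditional means of the $\lambda_j$ both sum to $O(1/K)$. Partial sums within a block are therefore $\prec n^{-0.05}$.

Let $\epsilon''=\epsilon'+n^{-0.03}$, and let $E$ be the event that some partial sum of the $\lambda_j$ leaves $[-\epsilon'',\epsilon'']$. Since $|\log H|\le\epsilon'$, the event $E$ has negligible probability in the run on $S$. At the first exit the partial sum is still bounded, because $|\lambda_j|\le C$. Changing measure at that time shows that $E$ also has negligible probability in the run on $S\setminus\{0\}$. Outside $E$ the likelihood ratio lies in $[e^{-\epsilon''},e^{\epsilon''}]$. This proves (i). \qed

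\section{Proof of Theorem~\ref{thm:utility}}\label{app:utility}
\noindent Every event asserted here has probability tending to one, uniformly in the $P_j$. Let $\bar\iota=\frac1d\sum_j\iota_\pi(P_j)$. By Hoeffding's inequality for sampling without replacement, every block average of $\iota_\pi(P_j)$ is $\bar\iota+o(\tau)$. Fix such blocks.

A second-order expansion gives $\E\iota_\pi(q_j)=\iota_\pi(P_j)+O(1/n)$. The records are exchangeable, so $\E\Psi(q_j;x_{ij},x_{ij})=\E\iota_\pi(q_j)$. Hence $\E G^k_{ii}=\bar\iota+o(\tau)$. The rows of $G^k$ sum to zero, so $\E G^k_{ii'}=-\E G^k_{ii}/(n-1)$ for $i\ne i'$. In particular $\|\E G^k\|\le2I_1$.

The columns are independent and $B^{-1/2}=O(n^{-0.95})$. By Hoeffding's inequality, $\hat I=\bar\iota+o(\tau)$, and every entry of every $G^k$ is within $o(\tau)$ of its mean. The noise in an entry of $\hat G^k$ has standard deviation $O(n^{-0.85})$. So line 4 of Algorithm~\ref{alg:screen} discards no record and creates no edge, and $S=\D$.

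Each $G^k$ is a sum of independent positive semidefinite matrices of norm at most $M=O(n/B)$. The matrix Chernoff bound \cite{Tropp} gives
\[
\Pr[\|G^k\|>4I_1]\le n\,(e/4)^{2I_1/M}=o(1/K).
\]
So all tests pass and $\D$ is spread.

By Lemma~\ref{lem:core}(ii) and $\E\|q_j-P_j\|^2\le1/n$, the average of $\|p_j-P_j\|$ tends to zero. The variables $\ell(P_j,y_j)-\sum_y\pi_y(p_j)\ell(P_j,y)$ are bounded martingale differences, so their average tends to zero too. The channel is Lipschitz and fewer than $K$ columns are left over, which gives the claim. \qed

\section{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}
\noindent Fix two neighbors and the blocks. We treat the noisy values computed by Algorithm~\ref{alg:screen} as public. We use basic composition and discard events that are negligible in both runs.

\emph{Lines 1--3.} Line 1 costs $n^{-0.1}$. If either dataset has size farther than $2n^{0.2}$ from $n$, both runs stop except with negligible probability. Otherwise, corresponding centers $q_j$ differ by $O(1/n)$. Line 2 then costs $O(n^{-0.1})$. The tables in line 3 have joint $\ell_2$ sensitivity $O(\sqrt d/n)=O(1)$. Their privacy loss exceeds $n^{-0.05}$ with probability $\exp(-\Omega(n^{0.1}))$.

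\emph{Line 4.} In either run, except with negligible probability, every $\hat G^k_{ii'}$ is within $\tau$ of $G^k_{ii'}$. This holds for all records of both datasets and for both choices of centers, since changing the centers moves an entry by $O(1/n)$. Condition on $\hat I$ and on such tables.

Whether a record is discarded now depends only on that record, and whether a pair is joined depends only on that pair. By Lemma~\ref{lem:match}, the two surviving sets are equal or differ in one record. Call them $S\supseteq\tilde S$, and let $q$ and $\tilde q$ be the centers of the datasets they come from. Unmatched vertices span no edge, so $S$ satisfies the first condition in \eqref{eq:spread}.

\emph{Line 5.} This costs $n^{-0.1}$. As before, we may then assume $\big||S|-n\big|\le2n^{0.2}$.

\emph{Line 6.} With centers $q$, the first condition in \eqref{eq:spread} gives
\[
I_0/2\le\|G^k_{\tilde S}\|\le\|G^k_S\|\le\|G^k_{\tilde S}\|+4\tau+2\tau\sqrt{|S|}.
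\]
Next, $\|G^k_{\tilde S}\|^{1/2}$ is the norm of the matrix with columns
\[
B^{-1/2}\big(\F(q_j)^{1/2}(e_{x_{ij}}-q_j)\big)_{j\in\mathcal B_k},\qquad i\in\tilde S.
\]
By nondegeneracy $\F^{1/2}$ is Lipschitz. Replacing $q$ by $\tilde q$ therefore moves each column by $O(1/n)$ and the norm by $O(n^{-1/2})$. So the statistic of line 6 differs by $O(n^{-0.3})$ between the runs, and the line costs $O(n^{-0.2})$. If the statistic for $S$ exceeds $2\sqrt{I_1}+2$, both runs stop except with negligible probability.

In the remaining case $S$ is spread. Algorithm~\ref{alg:mix} does not use the centers, so Lemma~\ref{lem:core}(i) applies to $S$ and $\tilde S$. The total cost is $\epsilon'+o(1)\le\epsilon$, with a negligible $\delta$. This $\delta$ is eventually below $\exp(-n^{1/1000})$. \qed

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:converse}
\noindent Suppose an $(\epsilon,\delta)$-DP mechanism achieves loss $\alpha$. Fix $0<I<\mathcal I(\alpha)$. We show that $\sqrt I\le c\mu_\epsilon$.

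Choose $\alpha<\alpha'<\alpha''$ with $\mathcal I(\alpha'')>I$. The functions $\ell(\cdot,y)$ form a totally bounded family. By rounding the outputs, we may assume that $\mathcal Y$ is finite and that loss $\alpha'$ is achieved.

A \emph{test} is a family $(m_y)_{y\in\mathcal Y}$ of smooth tangent vector fields with compact support in the interior of $\Omega$. It defines bounded continuous functions
\begin{gather*}
\phi(p,y,x)=\frac{m_y(p)(x)}{\nu(p)\,p(x)},\qquad
\kappa(p,y)=-\frac{\operatorname{div}m_y(p)}{\nu(p)},\\
v(p,y)=\textstyle\sum_xp(x)\phi(p,y,x)^2 .
\end{gather*}
Note that $\sum_xp(x)\phi(p,y,x)=0$.

\begin{lemma}\label{lem:test}
Let $\Pi$ be a law on $\Omega\times\mathcal Y$ with first marginal $\nu$ and $\int\ell\,d\Pi\le\alpha'$. Then some test has $\int(2\kappa-v)\,d\Pi>I$.
\end{lemma}
\begin{proof}
Let $\sigma_y(p)$ be the conditional law of $y$ under $\Pi$, extended outside $\Omega$ by a fixed law. Let $U$ have a smooth density with compact support in the interior of $\Omega$. For small $r>0$, let $k$ be the density of $rU$. Define a channel by
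\[
\pi_y(p)=(1-r)\int\sigma_y(q)\,k(q-(1-r)p)\,dq+\frac r{|\mathcal Y|}.
\]
For $P\sim\nu$, the density $\nu_r$ of $(1-r)P+rU$ satisfies $\nu_r\le(1+o(1))\nu$ uniformly as $r\to0$, because $\nu$ is continuous and positive on $\Omega$. Hence $\E R_\pi\le\alpha'+o(1)$. For small $r$ it follows that $J:=\E\iota_\pi\ge\mathcal I(\alpha'')$.

Let $a_y(p)(x)=p(x)s(p,y,x)$, with $s$ the score of $\pi$, and set
\[
m_y(q)=\int\nu(p)\,k(q-(1-r)p)\,a_y(p)\,dp .
\]
This is a test. We have $J=\sum_y\int\nu\langle\nabla\pi_y,a_y\rangle$. Differentiating the kernel shows that this equals $(1-r)^2\int\kappa\,d\Pi$.

On the support of the kernel, $q\ge(1-r)p$ coordinatewise. By Cauchy--Schwarz, $\nu(q)v(q,y)$ is therefore at most
\[
\frac{\nu_r(q)}{(1-r)\nu(q)}\int\nu(p)\,k(q-(1-r)p)\sum_xp(x)s(p,y,x)^2\,dp .
\]
Multiply by $\sigma_y(q)$, integrate and sum over $y$. This gives $\int v\,d\Pi\le(1+o(1))J$. So $\int(2\kappa-v)\,d\Pi\ge(1-o(1))J>I$ for small $r$.
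\end{proof}

\noindent\textbf{The attack.} The laws in Lemma~\ref{lem:test} form a weakly compact set, and each inequality $\int(2\kappa-v)\,d\Pi>I$ defines an open set. So finitely many tests cover all these laws. Let $\hat\Pi$ be the empirical law of the pairs $(P_j,y_j)$. Its first marginal tends to $\nu$, and $\int\ell\,d\hat\Pi\le\alpha'$ with probability tending to one. By compactness, with probability tending to one, some test in our finite list has
\[
2\bar\kappa-\bar v>I,\qquad\text{where }\ \bar\kappa=\textstyle\int\kappa\,d\hat\Pi,\ \ \bar v=\int v\,d\hat\Pi .
\]
Take the first such test, and put $v_+=\max(\bar v,I/4)$. Then $\bar\kappa\ge(I+\bar v)/2\ge\sqrt{Iv_+}$. With independent standard normals $N_i$, define
\[
T_i=\frac1{\sqrt{dv_+}}\sum_j\phi(P_j,y_j,x_{ij})+\sqrt{1-\bar v/v_+}\;N_i .
\]
If no test qualifies, let $T_i=N_i$.

\medskip\noindent\textbf{Members have large scores.} For a fixed test, let
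\[
A_j=\sum_i\phi(P_j,y_j,x_{ij})-\kappa(P_j,y_j).
\]
Given the data and the outputs, the $P_j$ are independent. Their densities are proportional to $\nu L_j$, where $L_j(p)=\prod_ip(x_{ij})$. For every $y$,
\[
\nu L_j\Big(\sum_i\phi(p,y,x_{ij})-\kappa(p,y)\Big)=\operatorname{div}(L_jm_y),
\]
which integrates to zero. So the $A_j$ are conditionally independent and centered. Bounding $A_j^2$ by the sum of its values over all $y\in\mathcal Y$ gives $\E A_j^2=O(n)$. Hence $\E|\sum_jA_j|=O(\sqrt{dn})$, and the same holds for the maximum over our finite list. Therefore
\begin{equation}\label{eq:members}
\frac1n\sum_i\E T_i\ge(1-o(1))\frac{\sqrt{dI}}n-O(n^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Privacy bounds the scores.} Define $T_i'$ like $T_i$, but from the outputs of a run without record $i$. Given these outputs and the $P_j$, the sum in $T_i'$ has independent centered terms of size $O(d^{-1/2})$. A sum of independent centered terms bounded by $a$ is within $O(a)$, in Wasserstein-$1$ distance, of the normal law with the same variance \cite{CGS}. So $T_i'$ is within $O(d^{-1/2})$ of $N$.

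Condition on the $P_j$ and the data. Averaged over $N_i$, the variables $(T_i-z_\epsilon)_+$ and $(z_\epsilon-T_i)_+$ are nonnegative functions of the outputs, bounded by $O(\sqrt d)$. Apply DP to the first as an upper bound and to the second as a lower bound:
\begin{align*}
\E T_i\le{}&z_\epsilon+e^\epsilon\,\E(T_i'-z_\epsilon)_+\\
&-e^{-\epsilon}\,\E(z_\epsilon-T_i')_++O(\delta\sqrt d)\\
={}&z_\epsilon+\E[h_\epsilon(N)(N-z_\epsilon)]+o(1)=\mu_\epsilon+o(1).
\end{align*}
With \eqref{eq:members} this gives $\sqrt I/c\le\mu_\epsilon$. Letting $I\uparrow\mathcal I(\alpha)$ yields $c\ge c^*$. \qed

\section{Proof of Theorem~\ref{thm:column}}\label{app:column}
\noindent Let $b=(\alpha_{\max}-\alpha)/3$. The expected average loss is at most $\alpha+o(1)$. So for large $d$, at least $m=\lceil bd\rceil$ columns have expected loss at most $\alpha_{\max}-b$.

An output that ignores the data has expected loss at least $\alpha_{\max}$. Each of these columns therefore has two inputs of size $n$ whose output laws are at total variation distance at least $b$. Join the two inputs by at most $2n$ alternating removals and additions. Some step, between sizes $n-1$ and $n$, has distance at least $g=b/(2n)$. Place these steps side by side, and fill the other columns arbitrarily, to obtain one pair of neighboring datasets.

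In each of the $m$ columns, some event has probabilities $a$ and $a'\ge a+g$ on the two neighbors. Map its indicator $t$ to a random bit with mean
\[
\frac12+\frac{g}{2(a'-a)}\Big(t-\frac{a+a'}2\Big).
\]
This yields $m$ independent bits, with mean $\frac12-\frac g4$ on one neighbor and $\frac12+\frac g4$ on the other.

Let $E$ be the event that ones outnumber zeros by at least $2\epsilon/g$. On $E$ the likelihood ratio is at least $e^{2\epsilon}$. So $\delta\ge(1-e^{-\epsilon})\Pr[E]$, with the probability taken under the larger mean. This is at least the probability of $E$ for fair bits. If $2\epsilon/g>m/8$, then $n=\Omega(d)$. Otherwise, the standard lower bound on binomial tails gives $\Pr[E]\ge C^{-1}\exp(-C\epsilon^2/(g^2m))$. Hence $\log(1/\delta)=O(1+n^2/d)$, which proves the claim because $\delta\to0$. \qed

\end{document}
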